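# QUASI-NEWTON UPDATES THAT MINIMIZE THE VOLUME OF THE SYMMETRIC DIFFERENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wolkowicz obtained the symmetric rank-one (SR1) update and the optimally conditioned sized SR1 updates by relaxing the following problem: among the positive definite secant updates, minimize the volume of the symmetric difference of the ellipsoids $\{x:x^tBx\le1\}$ of the current and updated quadratic models. We solve the unrelaxed problem, with weights $\theta$ and $1-\theta$ on the two parts of the difference.

For one secant equation and a free radius, the unique solution is found in closed form. The two sized SR1 updates are its limits as $\theta\to0$ and $\theta\to1$. Equal weights give the sized DFP update, and the relative volume is then $2\beta/\pi$ in every dimension, where $\beta$ is the angle between the scaled secant vectors. If the two volumes must agree, the solution is the geometric mean of the two sized SR1 updates, and each of these is within the sharp factor $\sqrt{2\pi/e}$ of the optimum.

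For a fixed radius, a solution exists exactly when an explicit curvature threshold is exceeded, and it is then unique. The existence and uniqueness results for free and fixed radius extend to $k<n$ secant equations $BS=Y$ with $S^tY$ symmetric positive definite.

**Keywords:** Least-change Secant Methods, Sizing, Symmetric Rank-one Update, DFP Update, Volume of Ellipsoid, Symmetric Difference, Geometric Mean.

**Short Title:** Symmetric Difference Updates.

## 1 Introduction

In this paper we find the quasi-Newton updates that change the ellipsoid of the quadratic model as little as possible, when change is measured by volume.

A secant method for minimizing a smooth function on $\Re^n$, $n\ge2$, maintains a symmetric positive definite (s.p.d.) Hessian approximation $B_c$. After a step $s$ with gradient difference $y$, it replaces $B_c$ by an s.p.d. matrix $B_+$ with $B_+s=y$. We write $H=B^{-1}$ and

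$$a=y^tH_cy,\qquad b=y^ts,\qquad c=s^tB_cs,\qquad \cos\beta=\frac b{\sqrt{ac}},\tag{1.1}$$

where $b>0$ and $0\le\beta<\pi/2$. Eigenvalues are numbered $\lambda_1\ge\dots\ge\lambda_n$, and $A\le B$ means that $B-A$ is positive semidefinite. The ellipsoid of the model with Hessian $B$ is

$$\mathcal E(B)=\{x:x^tBx\le1\}.$$

Replacing $B$ by $\rho B$, $\rho>0$, changes its radius.

Wolkowicz [1] proposed the volume of the symmetric difference $\mathcal E(B_+)\triangle\,\mathcal E(B_c)$ as a measure of least change. He left its minimization open and instead required one ellipsoid to contain the other. With a free radius this leads to the measure $\sigma(A)=\lambda_1(A)/\det(A)^{1/n}$. His Theorem 3.1 and Corollary 3.1 show that $\sigma(H_cB_+)$ and $\sigma(B_cH_+)$ are minimized by the two optimally conditioned sized SR1 updates of [2, 3]. With a fixed radius, his Theorem 4.1 gives the SR1 update when $b>a$ or $b>c$. In [1, Section 5] he also suggested that means of the two $\sigma$-optimal updates should reduce the symmetric difference, and that the averaging could be repeated until it converges.

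We remove the containment requirement. For $0<\theta<1$ let

$$D_\theta(B)=\frac{\theta\,\mathrm{vol}(\mathcal E(B)\setminus\mathcal E(B_c))+(1-\theta)\,\mathrm{vol}(\mathcal E(B_c)\setminus\mathcal E(B))}{\mathrm{vol}(\mathcal E(B_c))}.\tag{1.2}$$

Then $2D_{1/2}$ is the relative volume of the symmetric difference, and the containment problems of [1] are the limiting cases $\theta\to0$ and $\theta\to1$. Our main result, Theorem 3.1, gives the minimizer for a free radius and every $\theta$:

$$H_+=\cos^2\Big(\frac{\pi\theta}2\Big)H_\sigma+\sin^2\Big(\frac{\pi\theta}2\Big)\hat H_\sigma ,$$

where $H_\sigma,\hat H_\sigma$ are the inverses of the two $\sigma$-optimal updates. The characterizations of these updates in [1] are thus the endpoints of one formula. Its midpoint, which solves the original problem, is the sized DFP update.

The updates on this segment are known. They include the self-scaling updates of Oren and Luenberger [4] that are optimal for the measure $\omega$ of Dennis and Wolkowicz [5], and the optimally conditioned family of Oren and Spedicato [6]. What is new is their optimality for (1.2). Other variational characterizations of secant updates use trace-determinant functions, norms or Bregman divergences, see e.g. [7, 8, 9]. We know of no earlier solution of the symmetric difference problem under a secant constraint.

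The closest geometric work has no such constraint. Artstein-Avidan and Katzin [10] studied ellipsoids of prescribed volume having maximal intersection with a symmetric convex body. These interpolate between the John and Loewner ellipsoids. They gave a first-order condition of the type used below, and related uniqueness to log-concavity of the intersection volume. Bochi [11] proved uniqueness in the plane, and Cordero-Erausquin and Rotem [12] proved the log-concavity in all dimensions. We need a strict form of it for two ellipsoids, which we prove directly.

We treat the ellipsoids $\mathcal E(B)$, which are the ones behind Theorems 3.1 and 4.1 of [1]. We do not treat the ellipsoids $\{x:\|Bx\|\le1\}$ that also appear in [1, Section 2], and we make no claims about convergence or numerical performance.

The paper is organized as follows. Section 2 settles existence, uniqueness and the form of the minimizer, for several secant equations. Section 3 gives the closed form for a free radius. Section 4 treats a fixed radius and recovers the SR1 update as a limit. Section 5 treats equal volumes, confirms the suggestion about means, and bounds the loss caused by the relaxation $\sigma$.

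## 2 The Symmetric Difference as a Measure for Least Change

In this section we allow $k$ secant equations, $1\le k<n$, as in [13]. Let $S,Y$ be $n\times k$ matrices with $S^tY$ s.p.d. The feasible sets for a fixed and a free radius are

$$\Omega=\{B\text{ s.p.d.}:BS=Y\},\qquad \hat\Omega=\{\rho B:\rho>0,\ B\in\Omega\}.$$

Each is the intersection of the s.p.d. cone with an affine subspace, and so is its set of inverses. By a Schur complement, the inverses of the members of $\Omega$ are exactly the matrices

$$H_0+W,\qquad H_0=S(S^tY)^{-1}S^t,\quad W\ge0,\quad \ker W=\mathrm{range}\,Y.\tag{2.1}$$

The substitution of $H_c^{1/2}BH_c^{1/2}$, $B_c^{1/2}S$, $H_c^{1/2}Y$ for $B,S,Y$ preserves ratios of volumes. *In all proofs we therefore take $B_c=I$.* We give the unit ball volume 1 and let $du$ be the uniform probability measure on the unit sphere. Put

$$V(B)=\mathrm{vol}(\mathcal E(B))=\det(B)^{-1/2},\qquad M(B)=\mathrm{vol}(\mathcal E(B)\cap\mathcal E(I))=\int\max\{1,u^tBu\}^{-n/2}du .$$

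Applying $B^{1/2}$ to the intersection gives $M(B)=V(B)M(B^{-1})$. Hence

$$D_\theta=1-\theta-F,\qquad F(B)=M(B)-\theta V(B)=V(B)\big(M(B^{-1})-\theta\big).\tag{2.2}$$

We shall use the following compactness property:

$$\{B\text{ s.p.d.}:M(B)\ge\epsilon,\ V(B)\le1/\epsilon\}\ \text{ is compact for each }\epsilon>0.\tag{2.3}$$

Indeed, $\mathcal E(B)$ lies in a slab of width $2\lambda_1(B)^{-1/2}$. So the first inequality bounds $\lambda_1(B)$ above, while the second bounds $\det B$ below.

For s.p.d. $A_0,A_1$ let

$$A_\tau=A_0^{1/2}N^\tau A_0^{1/2},\qquad N=A_0^{-1/2}A_1A_0^{-1/2}.\tag{2.4}$$

The *geometric mean* is $A_0\#A_1=A_{1/2}$. It is monotone in both arguments, and $A_\tau\#A_{\tau'}=A_{(\tau+\tau')/2}$, see [14, Chapters 4 and 6].

The weak inequality in the next lemma also follows from [12, Theorem 1]. Our proof uses the logarithmic coordinates of [15, 16] and the compound matrix argument of [17].

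**Lemma 2.1** *Let $A_0\ne A_1$ be s.p.d. and let $G=A_0\#A_1$. Then $M(G)^2\ge M(A_0)M(A_1)$. The inequality is strict if $G-I$ is indefinite.*

**Proof.** We begin with diagonal matrices. For $z\in\Re^n$ let $\mu(z)=M(\mathrm{diag}(e^{z_1},\dots,e^{z_n}))$. The substitution $x_i^2=e^{v_i}$ gives $\mu(z)=\nu(K_z)$, where

$$K_z=\Big\{v:\sum e^{v_i}\le1,\ \sum e^{v_i+z_i}\le1\Big\}$$

and $\nu$ has density proportional to $\exp(\frac12\sum v_i)$ on the nonpositive orthant. Each $K_z$ is a closed convex subset of that orthant with nonempty interior.

Let $m=(z+z')/2$ and $K=(K_z+K_{z'})/2$. Then $K\subset K_m$ by convexity. Also $K$ is closed, because both summands lie in the orthant. Since $\nu$ has a log-concave density, Prékopa's theorem [18] gives $\nu(K)^2\ge\nu(K_z)\nu(K_{z'})$. Thus

$$\mu(m)^2\ge\mu(z)\mu(z'),\tag{2.5}$$

and the continuous function $\mu$ is log-concave.

Suppose that $z\ne z'$ and that $m$ has entries of both signs. Then there is a $v\in K_m$ with $\sum e^{v_i}=\sum e^{v_i+m_i}=1$. If $v=(w+w')/2$ with $w\in K_z$ and $w'\in K_{z'}$, strict convexity of the exponential forces both $w=w'$ and $w+z=w'+z'$, which is impossible. So $K$ is a proper closed subset of $K_m$, and (2.5) is strict.

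Now let $z,z',\hat z$ be the decreasingly ordered logarithms of the eigenvalues of $A_0,A_1,G$, and again let $m=(z+z')/2$. Monotonicity of the geometric mean gives $\lambda_1(G)^2\le\lambda_1(A_0)\lambda_1(A_1)$. Compound matrices preserve products and powers, so the same inequality holds for all compounds, with equality for the determinant. Hence $\hat z$ is majorized by $m$. Equivalently [19], $\hat z$ lies in the convex hull $\mathcal P$ of the permutations of $m$. As $\mu$ is symmetric and log-concave, $\mu\ge\mu(m)$ on $\mathcal P$. Therefore

$$M(G)^2=\mu(\hat z)^2\ge\mu(m)^2\ge\mu(z)\mu(z')=M(A_0)M(A_1).$$

Let $G-I$ be indefinite. Then $\hat z$, and hence $m$, has entries of both signs. If $z\ne z'$, the second inequality is strict. If $\hat z\ne m$, then $\hat z$ is not a permutation of $m$, so it is the midpoint of two distinct points of $\mathcal P$. The strict form of (2.5) then makes the first inequality strict. The remaining case $z=z'=\hat z$ cannot occur, since

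$$A_0+A_1-2G=A_0^{1/2}(I-N^{1/2})^2A_0^{1/2}$$

has positive trace. □

We next differentiate $F$. Let $g$ be a standard normal vector in $\Re^n$. For $B\ne I$, let $\chi$ be the indicator of the cone $\{x:x^tB^{-1}x<x^tx\}$, and define

$$\Pi=n\int\chi(u)\,uu^t\,du=\mathbf E[\chi(g)gg^t],\qquad \bar p=\mathbf E[\chi(g)]=\frac{\mathrm{trace}\,\Pi}n .$$

Changing the signs of coordinates shows that $\Pi$ is diagonal in every orthonormal eigenbasis of $B$. Its diagonal entries are

$$p_i=\mathbf E\Big[g_i^2\,\mathbf 1\Big\{\sum_l(1-\lambda_l^{-1})g_l^2>0\Big\}\Big],\qquad\lambda_l=\lambda_l(B).\tag{2.6}$$

**Lemma 2.2** *Let $B_c=I$ and $B\ne I$.*

1. *A matrix $B\in\Omega$ is a stationary point of $D_\theta$ on $\Omega$ if and only if*
$$z^t(\Pi-\theta I)z=0\quad\text{for all }z\perp\mathrm{range}(B^{1/2}S).\tag{2.7}$$
*A matrix $B\in\hat\Omega$ is stationary on $\hat\Omega$ if and only if (2.7) holds and $\bar p=\theta$.*
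2. *If $B-I$ is indefinite, then $p_i-p_j$ has the sign of $\lambda_i-\lambda_j$, and $p_i-\bar p$ has the sign of $\lambda_i-1$.*
3. *At a stationary point on either set, $B-I$ is indefinite and $F(B)>0$.*

**Proof.** For a small symmetric $X$ put $\tilde X=B^{-1/2}XB^{-1/2}$. Then

$$M(B+X)=V(B)\int\max\{1+u^t\tilde Xu,\ u^tB^{-1}u\}^{-n/2}du .$$

The set $\{u:u^tB^{-1}u=1\}$ has measure zero. By dominated convergence, $F$ is differentiable at $B$, with derivative

$$X\mapsto-\tfrac12V(B)\,\mathrm{trace}\big((\Pi-\theta I)\tilde X\big).$$

The tangent directions of $\Omega$ are given by $XS=0$. The corresponding $\tilde X$ are spanned by the matrices $zz^t$ with $z$ as in (2.7). The set $\hat\Omega$ has the additional direction $X=B$, for which $\tilde X=I$. This proves part 1.

For part 2, equal eigenvalues clearly give equal $p_i$. Let $\lambda_i>\lambda_j$. Let $q(g)$ be the quadratic form in (2.6), and let $g'$ be $g$ with coordinates $i$ and $j$ interchanged. Then

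$$p_i-p_j=\tfrac12\mathbf E\big[(g_i^2-g_j^2)(\chi(g)-\chi(g'))\big],\qquad q(g)-q(g')=(\lambda_j^{-1}-\lambda_i^{-1})(g_i^2-g_j^2).$$

So the integrand is nonnegative. Suppose that it vanished almost everywhere. Then $q(g)$ and $q(g')$, viewed as linear forms in $(g_1^2,\dots,g_n^2)$, would have the same sign almost everywhere on the positive orthant. They change sign there, so they would be positive multiples of each other. Their coefficient vectors have the same norm, so they would be equal, contrary to $\lambda_i\ne\lambda_j$. Hence $p_i>p_j$.

To compare $p_i$ with $\bar p$, append an eigenvalue 1 to $B$. This leaves $p_1,\dots,p_n$ unchanged and adds the value $\bar p$, so the comparison just proved applies.

For part 3, if $B-I$ is semidefinite then $\Pi=0$ or $\Pi=I$, and (2.7) fails. So $B-I$ is indefinite. After rescaling $Y$ we may assume that $B$ is stationary on $\Omega$. Write $B^{-1}=H_0+W$ as in (2.1), and consider the curve in $\Omega$ with inverse $H_0+e^{-\tau}W$. Since $H_0$ and $W$ have ranks $k$ and $n-k$, the volume along this curve is $V(B)e^{-(n-k)\tau/2}$. Let $J(\tau)=M(H_0+e^{-\tau}W)$. Then

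$$J'(0)=\frac n2\int_{u^tB^{-1}u>1}(u^tB^{-1}u)^{-n/2-1}\,u^tWu\,du>0 .$$

By (2.2), stationarity gives $J(0)-\theta=2J'(0)/(n-k)>0$. Thus $F(B)>0$. □

If $B_c$ is feasible, it is trivially the unique minimizer. The next theorem covers all other cases.

**Theorem 2.1** *Let $0<\theta<1$, let $\mathcal C$ be $\Omega$ or $\hat\Omega$, and suppose that $B_c\notin\mathcal C$. Then:*

*a) $D_\theta$ has at most one stationary point on $\mathcal C$. A point is stationary if and only if it is a global minimizer.*

*b) The minimum on $\hat\Omega$ is always attained. The minimum on $\Omega$ is attained if and only if*
$$\theta<\theta^*:=\mathrm{Prob}\Big\{\sum_{i=1}^kd_ix_i^2\le1\Big\},\tag{2.8}$$
*where $x$ is uniform in the unit ball of $\Re^n$ and $d_1,\dots,d_k$ are the eigenvalues of $(S^tY)^{-1}S^tB_cS$. If $\theta\ge\theta^*$, the infimum on $\Omega$ is $1-\theta$.*

*c) The minimizer has the form $\gamma B_c+C$, where $\gamma>0$, $\mathrm{range}\,C\subset\mathrm{range}[Y\ \ B_cS]$, and $C$ has at most $k$ positive and at most $k$ negative eigenvalues. On $\hat\Omega$ this holds with $\gamma=1$.*

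**Proof.** a) Minimizers are stationary, since $\mathcal C$ is open in an affine subspace.

Let $A_0,A_1\in\mathcal C$. The matrix $N$ in (2.4) satisfies $NA_0^{1/2}S=\rho A_0^{1/2}S$ for some $\rho>0$, with $\rho=1$ if $\mathcal C=\Omega$. Hence $A_\tau S=\rho^\tau A_0S$, so $A_\tau\in\mathcal C$. Write $F_\tau,V_\tau,M_\tau$ for the values at $A_\tau$. If $F_0,F_1>0$, then Lemma 2.1 and the Cauchy–Schwarz inequality give

$$M_{1/2}\ge\sqrt{(F_0+\theta V_0)(F_1+\theta V_1)}\ge\sqrt{F_0F_1}+\theta\sqrt{V_0V_1}.$$

Since $V_{1/2}=\sqrt{V_0V_1}$, we obtain

$$F_{1/2}\ge\sqrt{F_0F_1}.\tag{2.9}$$

This is strict if $A_0\ne A_1$ and $A_{1/2}-I$ is indefinite. Repeated bisection and continuity yield $F_\tau\ge F_0^{1-\tau}F_1^\tau$ for $0\le\tau\le1$.

Let $A_0$ be stationary, so that $F_0>0$ by Lemma 2.2. If $F_1>F_0$, then $F_\tau$ has a positive derivative at $\tau=0$, a contradiction. So $A_0$ maximizes $F$. If $A_1\ne A_0$ is another maximizer, then $A_{1/2}$ is one too, by (2.9). It is then stationary, so $A_{1/2}-I$ is indefinite and (2.9) is strict. This is again a contradiction.

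b) If $F\ge\epsilon>0$, then $M\ge\epsilon$ and $V\le1/\theta$. By (2.3), $F$ attains its maximum whenever it is positive somewhere on $\mathcal C$. The converse holds by Lemma 2.2.

On $\hat\Omega$ we have $F(\rho B)=(1-\theta)V(\rho B)>0$ for large $\rho$. On $\Omega$, (2.1) gives

$$M(B^{-1})=\mathrm{Prob}\{x^t(H_0+W)x\le1\}\le\mathrm{Prob}\{x^tH_0x\le1\}=\theta^*,$$

because the nonzero eigenvalues of $H_0$ are the $d_i$. As $W\to0$ we have $M(B^{-1})\to\theta^*$ and $V(B)\to0$. The remaining assertions now follow from (2.2).

c) Let $B$ be the minimizer. By part 2 of Lemma 2.2, there is a $\gamma>0$ such that $\lambda_i-\gamma$ has the sign of $p_i-\theta$ for every $i$. On $\hat\Omega$ we may take $\gamma=1$, since $\bar p=\theta$. By (2.7), the quadratic form of $\Pi-\theta I$ vanishes on a subspace of dimension $n-k$. It therefore has at most $k$ eigenvalues of each strict sign, and the same is true of $C=B-\gamma I$.

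Let $L=\mathrm{range}[Y\ \ S]$. Conjugation by the reflection that fixes $L$ and negates $L^\perp$ preserves $\mathcal C$ and $D_\theta$. By uniqueness, $B$ commutes with this reflection, so $L$ and $L^\perp$ are invariant under $B$. An eigenvector in $L^\perp$ is orthogonal to $\mathrm{range}(B^{1/2}S)\subset L$. By (2.7) it has $p_i=\theta$, and thus $\lambda_i=\gamma$. So $C$ vanishes on $L^\perp$. □

Since $\mathcal E(B)\supset\mathcal E(B_c)$ if and only if $B\le B_c$, the following corollary identifies the containment problems of [1] as limits of ours.

**Corollary 2.1** *Under the hypotheses of Theorem 2.1, let $B_\theta$ denote the minimizer on $\mathcal C$.*

*a) If $\{B\in\mathcal C:B\le B_c\}$ is nonempty, then $B_\theta$ exists for small $\theta$. As $\theta\to0$, it converges to the unique maximizer of the determinant on this set.*

*b) If $\{B\in\mathcal C:B\ge B_c\}$ is nonempty, then $B_\theta$ exists for all $\theta$. As $\theta\to1$, it converges to the unique minimizer of the determinant on this set.*

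**Proof.** a) Existence holds because $\theta^*>0$. Let $A\in\mathcal C$ with $A\le I$. The inequality $D_\theta(B_\theta)\le D_\theta(A)=\theta(V(A)-1)$ gives $V(B_\theta)\le V(A)$ and $M(B_\theta)\to1$. By (2.3), $B_\theta$ stays in a compact subset of $\mathcal C$ as $\theta\to0$. Every cluster point $B$ satisfies $B\le I$ and $V(B)\le V(A)$. Since $A$ was arbitrary, $B$ maximizes the determinant. The maximizer is unique because $\log\det$ is strictly concave.

b) Let $A\in\mathcal C$ with $A\ge I$. Then $M(A^{-1})=1$, so $\theta^*=1$ if $\mathcal C=\Omega$. The inequality $D_\theta(B_\theta)\le(1-\theta)(1-V(A))$ gives $M(B_\theta)\ge V(A)$ and $V(B_\theta)-M(B_\theta)\to0$. We conclude as in a), applying strict concavity to the inverses. □

## 3 The Optimal Updates for a Free Radius

We now return to one secant equation and assume that $ac>b^2$. (If $ac=b^2$, then $\frac bcB_c\in\Omega$, and a change of radius makes the symmetric difference empty.) For $\alpha\ne b/c$, the SR1 update of $\alpha B_c$ is

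$$R(\alpha)=\alpha B_c+\frac{(y-\alpha B_cs)(y-\alpha B_cs)^t}{b-\alpha c}.$$

Let $\lambda_1>\lambda_n>0$ be numbers that satisfy

$$(c\lambda_1-b)(b-c\lambda_n)=ac-b^2.\tag{3.1}$$

Both factors are then positive. For $\gamma>0$ define

$$B(\lambda_1,\gamma,\lambda_n)=\frac{(\gamma-\lambda_n)R(\lambda_1)+(\lambda_1-\gamma)R(\lambda_n)}{\lambda_1-\lambda_n}.\tag{3.2}$$

In the next lemma the subscripts $1$ and $n$ refer to these two numbers, and the subscript 2 refers to $\gamma$.

**Lemma 3.1** *Let $B_c=I$ and $L=\mathrm{span}\{s,y\}$. The members of $\Omega$ that equal $\gamma I$ on $L^\perp$ are exactly the matrices (3.2). The restriction of (3.2) to $L$ is independent of $\gamma$ and has eigenvalues $\lambda_1,\lambda_n$. For a positive multiple $A$ of (3.2), condition (2.7) is equivalent to*

$$\Big(c-\frac b{\lambda_1}\Big)(p_1-\theta)+\Big(\frac b{\lambda_n}-c\Big)(p_n-\theta)=0,\qquad p_2=\theta\ \text{ if }n\ge3,\tag{3.3}$$

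*where the $p_i$ are those of $A$.*

**Proof.** Take an orthonormal basis of $L$ that starts with $s/\sqrt c$. The symmetric operators on $L$ that map $s$ to $y$ are

$$\begin{bmatrix}b/c&\eta\\ \eta&\zeta\end{bmatrix},\qquad \eta^2=\frac{ac-b^2}{c^2}>0,$$

with $\eta$ fixed and $\zeta$ free. Comparing traces and determinants shows that the possible eigenvalue pairs are exactly the solutions of (3.1). Either eigenvalue determines $\zeta$. The matrix $R(\alpha)$ maps $s$ to $y$, has the eigenvalue $\alpha$ on $L$, and equals $\alpha I$ on $L^\perp$. So $R(\lambda_1)$ and $R(\lambda_n)$ agree on $L$, and the first two assertions follow.

The components of $s$ along the two eigenvectors in $L$ satisfy $s_1^2+s_n^2=c$ and $\lambda_1s_1^2+\lambda_ns_n^2=b$. Hence $s_1^2:s_n^2=(b-c\lambda_n):(c\lambda_1-b)$. A nonzero $z\in L$ orthogonal to $A^{1/2}s$ therefore has

$$z_1^2:z_n^2=\lambda_ns_n^2:\lambda_1s_1^2=(c-b/\lambda_1):(b/\lambda_n-c).$$

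The orthogonal complement of $A^{1/2}s$ is spanned by $z$ and $L^\perp$, and $\Pi=p_2I$ on $L^\perp$. This gives (3.3). □

One solution of (3.1) is

$$\lambda_\pm=\frac ab(1\pm\sin\beta).$$

It satisfies

$$\frac1{\lambda_\pm}=\frac cb(1\mp\sin\beta),\qquad\lambda_+\lambda_-=\frac ac,\qquad\kappa_*:=\frac{\lambda_+}{\lambda_-}=\tan^2\Big(\frac\pi4+\frac\beta2\Big).$$

We abbreviate $B(\gamma)=B(\lambda_+,\gamma,\lambda_-)$. The updates $B(\lambda_+)=R(\lambda_+)$ and $B(\lambda_-)=R(\lambda_-)$ are those of [1, Theorem 3.1] and [1, Corollary 3.1], respectively.

**Theorem 3.1** *Let $ac>b^2$ and $0<\theta<1$, and define $\gamma_\theta$ by*

$$\frac1{\gamma_\theta}=\frac cb\big(1-\sin\beta\cos\pi\theta\big).$$

*Then the problem*

$$\min\{D_\theta(\rho B):\rho>0,\ Bs=y,\ B\text{ s.p.d.}\}$$

*has the unique solution $\rho=1/\gamma_\theta$, $B_+=B(\gamma_\theta)$. Equivalently,*

$$H_+=\cos^2\Big(\frac{\pi\theta}2\Big)R(\lambda_+)^{-1}+\sin^2\Big(\frac{\pi\theta}2\Big)R(\lambda_-)^{-1}.\tag{3.4}$$

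*The optimal value is independent of $n$ and equals*

$$\frac2\pi\arctan\Big(\sqrt{\kappa_*}\,\tan\frac{\pi\theta}2\Big)-\theta.\tag{3.5}$$

**Proof.** Write $\gamma=\gamma_\theta$ and $T=\tan(\pi\theta/2)$. We have

$$\frac1\gamma=\frac{\cos^2(\pi\theta/2)}{\lambda_+}+\frac{\sin^2(\pi\theta/2)}{\lambda_-}.$$

Together with Lemma 3.1, this shows that $B(\gamma)^{-1}$ is the matrix (3.4). It also gives

$$\frac{1/\gamma-1/\lambda_+}{1/\lambda_--1/\gamma}=T^2.\tag{3.6}$$

Let $A=B(\gamma)/\gamma$. Its eigenvalues are $\lambda_+/\gamma,1,\dots,1,\lambda_-/\gamma$. In its eigenbasis, (3.6) shows that $\chi$ is the indicator of the wedge

$$|g_n|<T|g_1|.$$

This event has probability $\theta$. It is independent of $g_1^2+g_n^2$ and of the other coordinates. Hence

$$\bar p=\theta,\qquad p_1+p_n=2\theta,\qquad p_i=\theta\quad(1<i<n).$$

The two coefficients in (3.3) both equal $c\sin\beta$, so (3.3) holds. By Lemma 2.2, $A$ is stationary on $\hat\Omega$. By Theorem 2.1 it is the unique minimizer. The secant equation determines $\rho$ and $B$ from their product.

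To find the optimal value, consider the cone $\Gamma=\{x:x^tAx>x^tx\}$, on which $\mathcal E(A)$ lies inside the unit ball. The map $A^{1/2}$ sends $\Gamma$ onto the wedge. Therefore

$$\mathrm{vol}(\mathcal E(A)\cap\Gamma)=\theta V(A),\qquad\Gamma=\{x:|x_n|<\sqrt{\kappa_*}\,T|x_1|\}.$$

The part of the ball in $\Gamma$ has volume $v=\frac2\pi\arctan(\sqrt{\kappa_*}\,T)$. Thus $M(A)=\theta V(A)+1-v$, and (2.2) gives $D_\theta(A)=v-\theta$. □

**Corollary 3.1** *Let $ac>b^2$. Every s.p.d. $B$ with $Bs=y$, and every $\rho>0$, satisfy*

$$\frac{\mathrm{vol}(\mathcal E(\rho B)\triangle\,\mathcal E(B_c))}{\mathrm{vol}(\mathcal E(B_c))}\ \ge\ \frac2\pi\arccos\frac b{\sqrt{ac}} .$$

*Equality holds if and only if $\rho=c/b$ and $B$ is the sized DFP update, i.e. the DFP update of $\frac bcB_c$. For the ellipsoids $\mathcal E(\rho H)$ and $\mathcal E(H_c)$ the same bound holds, and it is attained only by $\rho=a/b$ and the inverse-sized BFGS update, i.e. the BFGS update of $\frac abB_c$.*

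**Proof.** For $\theta=1/2$ we have $\gamma_\theta=b/c$, and (3.5) equals $\beta/\pi$. The inverse of the sized DFP update is

$$\frac cb\Big(I-\frac{yy^t}a\Big)+\frac{ss^t}b.$$

It equals $\frac cbI$ on $L^\perp$ and maps $y$ to $s$. Its trace on $L$ is $2c/b=1/\lambda_++1/\lambda_-$. These properties determine it, so it equals $B(b/c)^{-1}$. The last assertion follows by interchanging $B$ with $H$ and $s$ with $y$. □

Theorem 3.1 contains the characterization of the $\sigma$-optimal updates. For fixed $B$, the largest value of $\det(\rho H_cB)$ subject to $\rho B\le B_c$ is $\sigma(H_cB)^{-n}$. The smallest value subject to $\rho B\ge B_c$ is $\sigma(B_cH)^n$. Letting $\theta\to0$ and $\theta\to1$ in (3.4) and using Corollary 2.1, we recover the fact that $R(\lambda_+)$ and $R(\lambda_-)$ are the unique minimizers of $\sigma(H_cB_+)$ and $\sigma(B_cH_+)$. Moreover, $\theta\mapsto\gamma_\theta$ is a bijection from $(0,1)$ onto $(\lambda_-,\lambda_+)$. So for $n\ge3$, each update strictly between these two is optimal for exactly one weight.

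## 4 The Optimal Updates for a Fixed Radius

We now fix $\rho=1$, as in [1, Theorem 4.1]. The containment problems treated there give the SR1 update when $b>\min\{a,c\}$. For the unrelaxed problem the threshold is different. Let $q_n(\theta)\in(0,1)$ be the $\theta$-quantile of the beta distribution with parameters $\frac12$ and $\frac{n+1}2$.

**Theorem 4.1** *Let $ac>b^2$ and $0<\theta<1$, and consider*

$$\min\{D_\theta(B):Bs=y,\ B\text{ s.p.d.}\}.$$

*a) A solution exists if and only if $b/c>q_n(\theta)$, and it is then unique.*

*b) If $n\ge3$, the solution is $B(\lambda_1,\gamma,\lambda_n)$. Here $\lambda_1>\gamma>\lambda_n>0$ is the unique solution, in this range, of the three equations (3.1) and (3.3), with the $p_i$ given by (2.6) for the spectrum $\lambda_1,\gamma,\dots,\gamma,\lambda_n$. If $n=2$, the same holds without $\gamma$ and the last equation.*

*c) If $n\ge3$, the solution belongs to the Broyden class of updates of $\gamma B_c$. It is a strict convex combination of two sized SR1 updates, and is never itself a sized SR1 update.*

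**Proof.** If $x$ is uniform in the unit ball, then $x_1^2$ has the stated beta distribution. In (2.8) we have $d_1=c/b$. So a) follows from Theorem 2.1.

By Theorem 2.1 c), the solution equals $\gamma I$ on $L^\perp$. By Lemma 3.1, it has the form (3.2) and satisfies (3.3). Both coefficients in (3.3) are positive, and $p_1>p_n$ by Lemma 2.2. Therefore $p_1>\theta>p_n$. If $n\ge3$, then $p_2=\theta$, and Lemma 2.2 gives $\lambda_1>\gamma>\lambda_n$. Conversely, any solution of the equations gives a stationary point, which is the unique minimizer. This proves b).

The difference between the solution and the BFGS update of $\gamma I$ vanishes on $L^\perp$ and on $s$. It is therefore a multiple of $ww^t$, where $w=y/b-s/c$. This is the defining property of the Broyden class. The convex combination is (3.2). Finally, the solution has three distinct eigenvalues, whereas a sized SR1 update of $I$ has at most two. □

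Since $nx_1^2$ converges in distribution to $g_1^2$, we have $nq_n(1/2)\to0.4549\ldots$. So in high dimensions the unweighted problem is solvable unless the observed curvature $b$ is below about $0.455\,c/n$.

The equations in b) involve the integrals (2.6), and we do not have a closed form for their solution in general. One explicit case is $b=c$, $\theta=1/2$. There $\rho=1$ in Corollary 3.1, so the solution is the ordinary DFP update.

The SR1 update is recovered as a limit, for any number of secant equations.

**Corollary 4.1** *Let $S,Y$ be as in Section 2, and let $B_\theta$ minimize $D_\theta$ on $\Omega$.*

*a) If $S^t(Y-B_cS)$ is s.p.d. (for $k=1$, if $b>c$), then*
$$\lim_{\theta\to1}B_\theta=B_c+(Y-B_cS)\big[S^t(Y-B_cS)\big]^{-1}(Y-B_cS)^t.$$

*b) If $Y^t(S-H_cY)$ is s.p.d. (for $k=1$, if $b>a$), then*
$$\lim_{\theta\to0}B_\theta^{-1}=H_c+(S-H_cY)\big[Y^t(S-H_cY)\big]^{-1}(S-H_cY)^t.$$

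**Proof.** If $C\ge0$ and $S^tCS$ is nonsingular, the classical Schur complement inequality gives $C\ge CS(S^tCS)^{-1}S^tC$. Take $C=B-I$. It follows that the matrix in a) is the least element of $\{B\in\Omega:B\ge I\}$, so it minimizes the determinant there. Corollary 2.1 b) now gives a). The same argument for the inverses, with Corollary 2.1 a), gives b). □

## 5 Equal Volumes and the Means of the σ-Optimal Updates

The measure $D_{1/2}$ with a free radius yields a dual pair of updates. To compare the shapes alone, we choose the radius so that the two volumes agree, and set

$$\Delta(B)=\frac{\mathrm{vol}(\mathcal E(\rho B)\triangle\,\mathcal E(B_c))}{\mathrm{vol}(\mathcal E(B_c))},\qquad\rho=\det(H_cB)^{-1/n}.$$

Since $M(A)=M(A^{-1})$ when $\det A=1$, this measure is unchanged when $B,B_c$ are replaced by $H,H_c$. It therefore leads to a single update, as anticipated in [1, Section 5]. The averaging process suggested there is

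$$B_0^\pm=R(\lambda_\pm),\qquad B_{j+1}^+=\tfrac12(B_j^++B_j^-),\qquad B_{j+1}^-=2\big((B_j^+)^{-1}+(B_j^-)^{-1}\big)^{-1}.$$

Its first step produces the inverse-sized BFGS and sized DFP updates [1, Theorem 5.1]. The limit found below is the self-dual update of [6].

**Theorem 5.1** *Let $k=1$ and $ac>b^2$. Then the following holds:*

1. *The unique minimizer of $\Delta$ on $\Omega$ is $B_*=B(\sqrt{a/c})=R(\lambda_+)\#R(\lambda_-)$, and*
$$\Delta(B_*)=\frac4\pi\arcsin\Big(\tan\frac\beta2\Big).$$
2. *Both sequences $B_j^\pm$ converge to $B_*$, and $\Delta(B_j^+)=\Delta(B_j^-)$. If $n\ge3$, this common value decreases strictly at every step.*
3. *The $\sigma$-optimal updates satisfy*
$$\Delta(R(\lambda_\pm))\le\sqrt{2\pi/e}\;\Delta(B_*),\qquad\sqrt{2\pi/e}=1.520\ldots$$
*No smaller constant is valid for all dimensions and data.*

**Proof.** Put $r=\frac12\log\kappa_*$ and $\gamma_*=\sqrt{a/c}$, so that $\lambda_\pm=\gamma_*e^{\pm r}$.

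For part 1, choose $\theta$ with $\gamma_\theta=\gamma_*$. The minimizer $B_*/\gamma_*$ in Theorem 3.1 then has determinant 1. On matrices of determinant 1 we have $D_\theta=1-M=\Delta/2$. So $B_*$ is the unique minimizer of $\Delta$. By Lemma 3.1, the matrices $R(\lambda_\pm)$ commute and their geometric mean is $B_*$. From (3.6) we get $\tan(\pi\theta/2)=e^{-r/2}$, and (3.5) becomes

$$\Delta(B_*)=\frac4\pi\big(\arctan e^{r/2}-\arctan e^{-r/2}\big)=\frac2\pi\int_0^r\frac{d\ell}{\cosh(\ell/2)}.\tag{5.1}$$

The sine of the difference of arctangents is $(e^r-1)/(e^r+1)=\tan(\beta/2)$.

For part 2, Lemma 3.1 gives $B_j^\pm=B(\gamma_*e^{\pm\tau_j})$, where $\tau_0=r$ and $\tau_{j+1}=\log\cosh\tau_j$. The sequence $\tau_j$ decreases strictly to 0, which proves convergence. After normalization to determinant 1, the logarithms of the eigenvalues of $B(\gamma_*e^\tau)$ are

$$z(\tau)=(r,\tau,\dots,\tau,-r)-\tfrac{n-2}n\,\tau\,(1,\dots,1).$$

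The function $\log\mu(z(\tau))$ is concave by (2.5). It is even, because $z(-\tau)$ is a permutation of $-z(\tau)$. If $n\ge3$, its only maximizer is $\tau=0$ by part 1, so it is strictly decreasing for $\tau>0$. Since $\Delta=2(1-\mu)$, part 2 follows.

For part 3 it suffices, by part 2, to consider $R(\lambda_-)$. Its normalization $A$ has the simple eigenvalue $e^{2r(n-1)/n}$, and all its other eigenvalues equal $e^{-2r/n}$. In its eigenbasis write $x=(x_1,x')$ and $\xi(x)=\log(|x_1|/\|x'\|)$. The cone $\Gamma=\{x:x^tAx>x^tx\}$ is $\{\xi>w_n\}$, where

$$e^{2w_n}=\frac{1-e^{-2r/n}}{e^{2r(n-1)/n}-1}.$$

The map $A^{1/2}$ preserves volume and sends $\Gamma$ onto $\{\xi>w_n+r\}$. Hence

$$\tfrac12\Delta(R(\lambda_-))=\mathrm{vol}(\mathcal E(I)\cap\Gamma)-\mathrm{vol}(\mathcal E(A)\cap\Gamma)=\mathrm{Prob}\{w_n<\xi(g)\le w_n+r\}.\tag{5.2}$$

The density of $\log|g_1|$ is $\sqrt{2/(\pi e)}\,h(w)$, where

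$$h(w)=\exp\big(w+\tfrac12(1-e^{2w})\big).$$

Conditioning on $g'$ bounds (5.2) by $\sqrt{2/(\pi e)}\,\sup_w\int_w^{w+r}h$.

The function $h$ increases up to $h(0)=1$ and then decreases. Its superlevel set of length $\ell$ is the interval $(w,w+\ell)$ with $h(w)=h(w+\ell)$, that is, with $e^{2w}=\ell e^{-\ell}/\sinh\ell$. The decreasing rearrangement $h^*$ of $h$ therefore satisfies

$$h^*(\ell)^2=\frac\ell{\sinh\ell}\,e^{1-\ell\coth\ell}\le\frac1{\cosh\ell}\le\frac1{\cosh^2(\ell/2)},$$

where we used $e^{1-x}\le1/x$ for $x>0$. The integral of $h$ over an interval of length $r$ is at most $\int_0^rh^*$. With (5.1), we conclude that

$$\Delta(R(\lambda_-))\le2\sqrt{\frac2{\pi e}}\int_0^r\frac{d\ell}{\cosh(\ell/2)}=\sqrt{\frac{2\pi}e}\;\Delta(B_*).$$

For sharpness, note that every $r>0$ occurs in every dimension. Fix $r$ and let $n\to\infty$. Then $\|g'\|^2/n\to1$ in probability and $ne^{2w_n}\to2r/(e^{2r}-1)$. So (5.2) tends to

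$$\sqrt{\frac2{\pi e}}\int_w^{w+r}h,\qquad\text{where }e^{2w}=\frac{2r}{e^{2r}-1}.$$

As $r\to0$ we have $w\to0$, and this limit is asymptotic to $r\sqrt{2/(\pi e)}$. By (5.1), $\Delta(B_*)$ is asymptotic to $2r/\pi$. The ratio $\Delta(R(\lambda_-))/\Delta(B_*)$ therefore approaches $\sqrt{2\pi/e}$. □
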